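\documentclass[12pt]{amsart}
\usepackage{times,amssymb}
\usepackage{hyperref}

\parskip=\smallskipamount

\newtheorem*{Thm*}{Theorem}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}
\newtheorem*{Lemma*}{Lemma}

\theoremstyle{definition}
\newtheorem{Defn}[Thm]{Definition}
\newtheorem{Remark}[Thm]{Remark}
\newtheorem{Example}[Thm]{Example}

\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\opnorm}[1]{\left\|#1\right\|_{\mathrm{op}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Md}{M_d(\mathbb{C})}

\begin{document}

\title[A short proof of concentration]{A short proof that products of exponentials \\ concentrate around the exponential of the sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Fix complex square matrices $A$ and $B$. Anshelevich and Pritchett proved that, among all orderings of $n$ factors $e^{A/n}$ and $n$ factors $e^{B/n}$, the proportion whose product is within $\sqrt{(\ln n)/n}$ of $e^{A+B}$ tends to $1$. We give a short proof, which rests on Taylor's formula and the fact that the sum of a list of matrices commutes with its average. It shows that the mean square distance to $e^{A+B}$ is $O(1/n)$, and it applies to any fixed number of matrices.
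\end{abstract}

\section{Introduction.}

The law of exponents holds for square matrices that commute:
\begin{equation}
\label{Eq:Commuting}
e^X e^Y = e^{X+Y} \quad \text{if } XY = YX.
\end{equation}
Without this hypothesis it can fail. The classical remedy is to cut both exponentials into small pieces and interleave them.

\begin{Thm*}[Lie-Trotter]
For all $A, B \in \Md$, the products $\left(e^{A/n} e^{B/n}\right)^n$ converge to $e^{A+B}$ as $n \rightarrow \infty$.
\end{Thm*}

Anshelevich and Pritchett \cite{AP} showed that almost any way of interleaving the pieces will do. Our purpose is to give a simpler proof of their theorem.

\begin{Defn}
Let $\W_n$ consist of the $\binom{2n}{n}$ words $w = w[1] \, w[2] \ldots w[2n]$ in which each of the letters $A$ and $B$ occurs $n$ times. The product associated with such a word is
\[
F(w) = e^{w[1]/n} e^{w[2]/n} \cdots e^{w[2n]/n}.
\]
\end{Defn}

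\begin{Thm}
\label{Thm:Main}
Fix $A, B \in \Md$ and any norm $\norm{\cdot}$ on $\Md$. The proportion of words $w \in \W_n$ satisfying
\[
\norm{F(w) - e^{A+B}} < \sqrt{\frac{\ln n}{n}}
\]
tends to $1$ as $n \rightarrow \infty$. Moreover, there is a constant $C$, depending only on $A$, $B$, and the norm, such that for all $n \geq 1$,
\begin{equation}
\label{Eq:Mean-square}
\binom{2n}{n}^{-1} \sum_{w \in \W_n} \norm{F(w) - e^{A+B}}^2 \leq \frac{C}{n}.
\end{equation}
\end{Thm}

The first assertion is the main theorem of \cite{AP}. Here is the idea of our proof. Read a random word from left to right, keeping the unread letters together inside a single exponential. This turns $e^{A+B}$ into $F(w)$ in $2n$ steps, each of which pulls one letter out of the exponential. Pulling out the \emph{average} of the unread letters would change nothing, by \eqref{Eq:Commuting}. So pulling out a \emph{random} unread letter has, on average, only an effect of the second order, $O(1/n^2)$. Adding up the steps gives \eqref{Eq:Mean-square}.

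The proof in \cite{AP} identifies words with lattice paths, bounds the number of swaps needed to reach the alternating word, and estimates the effect of each swap. It then uses the reflection principle, Stirling's formula, and an error bound for the Lie-Trotter formula. Anshelevich and Nguyen \cite{AN} treat triangular arrays, using swaps in a Banach algebra, and using blocks and the matrix Bernstein inequality for matrices. In their Remark~5 they also list a bound of order $n^{-1/2}$ as a consequence of \cite{HNTW}, so we make no claim of novelty for the rate. For unitary evolutions, Burgarth, Facchi, Gramegna, and Yuasa \cite{BFGY} control product formulas through an integration by parts. Applied to a random word, that method calls for a separate estimate on the partial sums of the letters. The argument below requires no comparison word, no counting, and no estimate on commutators or on the fluctuations of partial sums. It does not use the Lie-Trotter formula either.

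Several of our ingredients are borrowed. Changing one variable at a time inside a smooth test function is Lindeberg's method \cite{Lindeberg}. The conditional mean in Lemma~\ref{Lemma:Average} is a standard tool for sampling without replacement; see Serfling \cite{Serfling}. The closest argument we know is that of Kathuria, Mukherjee, and Srivastava \cite{KMS}, who study products of \emph{independent} matrices by replacing the unread factors with their expectations; see also \cite{HNTW}, and \cite{Lenard} for an early probabilistic Lie-Trotter formula. What we add is the observation that the exponential of the unread sum can play this role for dependent factors, because of the exact identity in Lemma~\ref{Lemma:Average}.

\section{Words and partial products.}

Choose $w \in \W_n$ uniformly at random, and write $m = 2n$ and $X_i = w[i]/n$. Let $\E_j$ denote the conditional expectation given the first $j$ letters of $w$.

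\begin{Defn}
For $0 \leq j \leq m$, let
\[
P_j = e^{X_1} \cdots e^{X_j}, \qquad R_j = X_{j+1} + \ldots + X_m, \qquad G_j = P_j \, e^{R_j},
\]
with $P_0 = I$ and $R_m = 0$. Thus $G_0 = e^{A+B}$ and $G_m = F(w)$.
\end{Defn}

Since $R_j = A + B - X_1 - \ldots - X_j$, all three matrices are determined by the first $j$ letters. The passage from $G_j$ to $G_{j+1}$ is described by the function
\[
\Phi(P, R, X) = P \, e^X e^{R - X}.
\]

\begin{Lemma}
\label{Lemma:Average}
For $0 \leq j < m$,
\[
G_{j+1} = \Phi(P_j, R_j, X_{j+1}) \quad \text{and} \quad G_j = \Phi(P_j, R_j, \E_j X_{j+1}).
\]
\end{Lemma}

\begin{proof}
The first identity holds because $R_j - X_{j+1} = R_{j+1}$. Given the first $j$ letters, all orderings of the remaining ones are equally likely. So $X_{j+1}, \ldots, X_m$ have the same conditional mean, and since their sum is $R_j$,
\[
\E_j X_{j+1} = \frac{R_j}{m - j}.
\]
This matrix commutes with $R_j$, so the second identity follows from \eqref{Eq:Commuting}.
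\end{proof}

\section{A matrix estimate.}

We regard $\Md$ as the real vector space $\mathbb{R}^{2d^2}$, and write $\opnorm{\cdot}$ for the operator norm. Let $L = 2 \max(\opnorm{A}, \opnorm{B})$. The power series gives $\opnorm{e^X} \leq e^{\opnorm{X}}$, and so
\begin{equation}
\label{Eq:Bounds}
\opnorm{X_i} \leq \frac{L}{m}, \qquad \opnorm{R_j} \leq L, \qquad \opnorm{P_j} \leq e^L.
\end{equation}

\begin{Lemma}
\label{Lemma:Step}
Let $f : \Md \rightarrow \mathbb{R}$ be smooth. There is a constant $K$, depending only on $f$ and $L$, such that for $0 \leq j < m$,
\[
\abs{\E_j f(G_{j+1}) - f(G_j)} \leq \frac{K}{m^2}.
\]
\end{Lemma}

\begin{proof}
The entries of $\Phi$ are everywhere convergent power series, so $f \circ \Phi$ is smooth. Its second derivatives are therefore bounded on the compact convex set
\[
D = \left\{ (P, R, X) : \opnorm{P} \leq e^L, \ \opnorm{R} \leq L, \ \opnorm{X} \leq L \right\},
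\]
which does not depend on $m$. Fix the first $j$ letters, and put $g(X) = f(\Phi(P_j, R_j, X))$ and $\bar{X} = \E_j X_{j+1}$. By Lemma~\ref{Lemma:Average} and Taylor's formula at $\bar{X}$,
\[
f(G_{j+1}) - f(G_j) = g(X_{j+1}) - g(\bar{X}) = \nabla g(\bar{X}) \cdot (X_{j+1} - \bar{X}) + r.
\]
By \eqref{Eq:Bounds}, the expansion takes place inside $D$, so
\[
\abs{r} \leq K_0 \opnorm{X_{j+1} - \bar{X}}^2 \leq \frac{4 L^2 K_0}{m^2},
\]
where $K_0$ depends only on $f$ and $L$. Now apply $\E_j$. The linear term vanishes, by the definition of $\bar{X}$.
\end{proof}

\section{The main result.}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
All norms on $\Md$ are equivalent, so it is enough to prove \eqref{Eq:Mean-square} for the Frobenius norm $\norm{\cdot}_2$. The function $f(Z) = \norm{Z - e^{A+B}}_2^2$ is a polynomial on $\mathbb{R}^{2d^2}$, and $f(G_0) = 0$. By Lemma~\ref{Lemma:Step},
\[
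\E \norm{F(w) - e^{A+B}}_2^2 = \sum_{j=0}^{m-1} \E \bigl[ f(G_{j+1}) - f(G_j) \bigr] \leq m \cdot \frac{K}{m^2} = \frac{K}{2n}.
\]
This proves \eqref{Eq:Mean-square}. Each word with $\norm{F(w) - e^{A+B}} \geq \sqrt{(\ln n)/n}$ contributes at least $(\ln n)/n$ to the sum in \eqref{Eq:Mean-square}. So for $n \geq 2$ the proportion of such words is at most $C / \ln n$, which tends to $0$.
\end{proof}

\begin{Example}
The order $1/n$ in \eqref{Eq:Mean-square} cannot be improved in general. Take the $3 \times 3$ matrix units $A = E_{12}$ and $B = E_{23}$. Then $AB = E_{13}$ and $A^2 = B^2 = BA = 0$, so
\[
F(w) - e^{A+B} = \left( \frac{U(w)}{n^2} - \frac{1}{2} \right) E_{13},
\]
where $U(w)$ counts the pairs $i < k$ with $w[i] = A$ and $w[k] = B$. This is the Mann-Whitney statistic, which has mean $n^2/2$ and variance $n^2(2n+1)/12$ \cite{MW}. In the Frobenius norm, the left side of \eqref{Eq:Mean-square} therefore equals $(2n+1)/(12 n^2)$.
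\end{Example}

The proof of Theorem~\ref{Thm:Main} is complete, and the rest of the paper is not needed for it. The argument in \cite{AP} also shows that the exceptional proportion decays like a power of $n$, and that the products converge almost surely. Both facts follow from our two lemmas and a standard inequality \cite{Azuma, Hoeffding}.

\begin{Lemma*}[Azuma-Hoeffding]
If $\xi_1, \ldots, \xi_m$ are real martingale differences with $\abs{\xi_j} \leq b$, where $b > 0$, then for all $s > 0$,
\[
\Pr \bigl( \abs{\xi_1 + \ldots + \xi_m} \geq s \bigr) \leq 2 e^{-s^2/(2 m b^2)}.
\]
\end{Lemma*}

\begin{Prop}
\label{Prop:Tail}
In the setting of Theorem~\ref{Thm:Main}, there is a constant $c > 0$, depending only on $A$, $B$, and the norm, such that for all $n \geq 1$ and $t > 0$,
\[
\Pr \left( \norm{F(w) - e^{A+B}} \geq \frac{t}{\sqrt{n}} \right) \leq 4 d^2 e^{-c t^2}.
\]
\end{Prop}

\begin{proof}
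Let $f(Z)$ be one of the $2d^2$ real coordinates of $Z - e^{A+B}$, and let $u_j = f(G_j)$, so that $u_0 = 0$. There is a constant $K > 0$, which we may take to be the same for all coordinates, such that
\[
\abs{\E_j u_{j+1} - u_j} \leq \frac{K}{m^2} \quad \text{and} \quad \abs{u_{j+1} - u_j} \leq \frac{K}{m}.
\]
The first bound is Lemma~\ref{Lemma:Step}. The second follows from Lemma~\ref{Lemma:Average}, \eqref{Eq:Bounds}, and the mean value theorem, since the first derivatives of $f \circ \Phi$ are bounded on $D$. Hence the martingale differences $\xi_{j+1} = u_{j+1} - \E_j u_{j+1}$ are bounded by $2K/m$, and their sum differs from $u_m$ by at most $K/m$. If $t \geq 2K$, then $K/m \leq t/(2\sqrt{m})$, and so
\[
\Pr \left( \abs{u_m} \geq \frac{t}{\sqrt{m}} \right)
\leq \Pr \left( \abs{\xi_1 + \ldots + \xi_m} \geq \frac{t}{2\sqrt{m}} \right)
\leq 2 e^{-t^2/(32 K^2)}.
\]
If $t < 2K$, the last expression exceeds $1$, so the bound holds for all $t > 0$.

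Choose $\kappa > 0$ so that the norm of any matrix is at most $\kappa$ times the largest absolute value of its real coordinates. Since $t/\sqrt{n} \geq t/\sqrt{m}$, a union bound over the coordinates gives the result with $c = 1/(32 K^2 \kappa^2)$.
\end{proof}

\begin{Cor}
\label{Cor:Almost-sure}
For $n \geq 2$, the proportion of exceptional words in Theorem~\ref{Thm:Main} is at most $4 d^2 n^{-c}$. If $w_n$ is uniformly distributed on $\W_n$ for each $n$, all on one probability space, then $F(w_n) \rightarrow e^{A+B}$ almost surely.
\end{Cor}

\begin{proof}
For the first claim, take $t = \sqrt{\ln n}$. For the second, take $t = n^{1/4}$. The series $\sum_n e^{-c \sqrt{n}}$ converges, so by the Borel-Cantelli lemma, almost surely $\norm{F(w_n) - e^{A+B}} < n^{-1/4}$ for all large $n$.
\end{proof}

\begin{Remark}
Our constants come from compactness, and we have not tracked their dependence on the dimension. The longer argument in \cite{AP} gives explicit constants, in terms of $\norm{A}$, $\norm{B}$, and $\norm{AB - BA}$.
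\end{Remark}

\section{More than two matrices.}

We never used the fact that there are only two different letters. In fact, all the factors may be distinct.

\begin{Thm}
\label{Thm:Several}
Fix $d$, a number $L > 0$, and a norm on $\Md$. There are constants $C, c > 0$, depending only on these data, with the following property. Let $Y_1, \ldots, Y_m \in \Md$ satisfy $\opnorm{Y_i} \leq L/m$, and let $S$ be their sum. For a uniformly random permutation $\sigma$, let $\Pi = e^{Y_{\sigma(1)}} \cdots e^{Y_{\sigma(m)}}$. Then for all $t > 0$,
\[
\E \norm{\Pi - e^S}^2 \leq \frac{C}{m} \quad \text{and} \quad \Pr \left( \norm{\Pi - e^S} \geq \frac{t}{\sqrt{m}} \right) \leq 4 d^2 e^{-c t^2}.
\]
\end{Thm}

\begin{proof}
Put $X_i = Y_{\sigma(i)}$, and let $\E_j$ be the conditional expectation given $\sigma(1), \ldots, \sigma(j)$. Define $P_j$, $R_j$, and $G_j$ as before, so that $G_0 = e^S$ and $G_m = \Pi$. The remaining indices are again in a uniformly random order, and \eqref{Eq:Bounds} holds, so Lemmas~\ref{Lemma:Average} and~\ref{Lemma:Step} are unchanged. The proofs of \eqref{Eq:Mean-square} and Proposition~\ref{Prop:Tail} were carried out in terms of $m$, and they now apply with $S$ in place of $A + B$.

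It remains to check that $K$ can be chosen independently of $S$. The test functions $f$ are $\norm{Z - e^S}_2^2$ and the real coordinates of $Z - e^S$. For each of them, the first and second derivatives of $f \circ \Phi$ are jointly continuous in $(P, R, X, S)$. So they are bounded on the compact set where $(P, R, X) \in D$ and $\opnorm{S} \leq L$.
\end{proof}

\begin{Cor}
Fix $A_1, \ldots, A_N \in \Md$. Theorem~\ref{Thm:Main} and Corollary~\ref{Cor:Almost-sure} remain true for words with $n$ occurrences of each $A_k$, with $e^{A_1 + \ldots + A_N}$ in place of $e^{A+B}$. The average in \eqref{Eq:Mean-square} is then taken over all such words, and the constants depend only on $A_1, \ldots, A_N$ and the norm.
\end{Cor}

\begin{proof}
Apply Theorem~\ref{Thm:Several} to the list consisting of $n$ copies of each $A_k/n$, with $m = Nn$ and any fixed $L > N \max_k \opnorm{A_k}$. Every word arises from exactly $(n!)^N$ permutations, so the resulting word is uniformly distributed. The first estimate gives the mean square bound. The second, with $t = \sqrt{\ln n}$ and with $t = n^{1/4}$, gives the remaining assertions as in Corollary~\ref{Cor:Almost-sure}.
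\end{proof}

\end{document}
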